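# Under LWE, Task Descriptors Close a Statistical–Computational Gap in Finite-Precision In-Context Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Ge (2025) showed that a one-layer linear Transformer does better at in-context linear regression when the prompt states the mean of the inputs. The Bayes-optimal predictor ignores such a descriptor, so one expects the benefit to disappear for large models. We prove that it need not.

We store the Gaussian regression vector with $p=\Theta(\log d)$ binary places, add label noise, and let the input distribution vary at scale $K$ along $r$ directions, where $r$ is at most a small fraction of the dimension $d$. The value of a descriptor has a sharp threshold at $r\log_2K\approx dp$. Below it, no descriptor lets any predictor improve noticeably on ridge regression. At any constant factor above it, a suitable descriptor lets a Transformer predict exactly, with high probability, from $O(r+\log d)$ examples. Yet under the learning with errors (LWE) assumption, no polynomial-size model without that descriptor improves noticeably on ridge regression, even if it is given the parameters of the input distribution.

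For $r=1$ the mean must be exponentially large, and one example with the descriptor beats nearly $d$ examples with the mean itself. For $r=\Theta(d)$ all scales are polynomial.

## 1 Introduction

A prompt for a language model usually has two parts: a description of the task and some solved examples. Most theory of in-context learning (ICL) concerns the examples. Following Garg et al. (2022), it studies a Transformer that reads pairs $(x_i,y_i)$ with $y_i\approx w^\top x_i$ and predicts $w^\top x_{\rm query}$.

Huang and Ge (2025) brought the description into this model. Their inputs have a task-dependent mean $\mu$, which is supplied as a *task descriptor*. They proved that gradient flow teaches a one-layer linear Transformer to exploit it.

Their descriptor is independent of $w$. Once the examples are given, it does not change the posterior of the answer, so its only possible use is to save computation. Their experiments agree with this reading. For $d=20$, the gap in loss between models with and without the descriptor falls from $10.7$ at one layer to $0.6$ at three layers. This raises the following question.

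*Does a description of the inputs only compensate for a small model, or can it give an advantage that no efficient model obtains without it?*

### 1.1 Our Results

We show that both cases occur and locate the boundary between them. We make three changes to the Gaussian mean-varying problem. The entries of $w$ are truncated to $p=\Theta(\log d)$ binary places. The labels are noisy. The input distribution depends on a Gaussian matrix $M\in\mathbb R^{d\times r}$ with entries of size $K$, where $r=1$ is the case of a varying mean.

Let $\rho=r\log_2K/(dp)$ be a constant and let $r\le\epsilon d$. Suppose the number of examples is at least of order $r+\log d$, and at most a polynomial chosen before the constant in $p$. Theorem 4.1 determines the optimal clipped squared loss up to an inverse polynomial error.

| Predictor | $\rho\le1-2\epsilon$ | $\rho\ge1+3\epsilon$ |
|---|---|---|
| Unbounded, with or without a descriptor | ridge loss | $0$ |
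| Efficient, with $M$ or with no descriptor | ridge loss | ridge loss (under LWE) |
| Efficient, with our descriptor | ridge loss | $0$ |

The middle row covers every architecture of polynomial size, including softmax Transformers with chain of thought. The zero in the last row is attained by a Transformer with linear attention and ReLU networks. When $r=1$, it needs two attention layers and a single example (Theorem 3.1).

Our descriptor is an invertible encoding of $M$. Two descriptions with identical information can therefore differ in value by as many examples as the chosen polynomial allows.

We add two results on obtaining such a model. Under LWE, tasks can be generated together with their descriptors in polynomial time, from a distribution that efficient tests can barely tell from the Gaussian one (Theorem 5.1). For $r=1$, layerwise gradient flow learns the attention weights when their block pattern and the ReLU network are fixed (Theorem 5.2).

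### 1.2 Related Works

**In-context learning for linear regression.** Von Oswald et al. (2023), Ahn et al. (2023) and Zhang et al. (2024) related linear attention to gradient descent. Vladymyrov et al. (2024) showed that deeper linear Transformers can run a second-order whitening iteration, which we reuse. Gatmiry et al. (2024) proved depth lower bounds that are logarithmic in the condition number. Bounds of that kind concern a specific architecture, and a few more layers overcome them.

**Task descriptors.** In the Bayesian account of ICL (Xie et al., 2022), a prompt helps by changing the posterior. Nguyen et al. (2026) measure the worth of descriptions that change the prior on the task. Our descriptors, like those of Huang and Ge, leave the posterior unchanged.

**Computational value of side information.** Decatur et al. (1999) used cryptography to separate efficient from unrestricted sample complexity. The closest work in spirit is Karchmer (2024), who separated bimodal from unimodal learning with a task built from noisy parities. He showed that such separations imply key agreement and asked whether natural ones exist. Our separation holds in Gaussian linear regression, has a sharp threshold, and survives giving the weaker learner the input distribution.

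**Lattices.** Gamarnik and Zadik (2018) recover a rational regression vector from one example by lattice reduction, at much smaller relative noise than ours. Bruna et al. (2021) and Gupte et al. (2024) derive hardness of Gaussian estimation problems from lattice assumptions.

Our tools also come from this area. The decoder is Babai's rounding (1986). Short dual vectors serve as advice in Aharonov and Regev (2005) and as trapdoors in Gentry et al. (2008). Pseudorandom knapsacks were studied by Impagliazzo and Naor (1996) and Micciancio and Mol (2011). Our knapsack lemma combines the digit expansion of Lyubashevsky et al. (2010) with lossy matrices (Goldwasser et al., 2010; Micciancio and Peikert, 2013). Our generator adapts the trapdoor planting of Micciancio and Peikert (2012).

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $M^+$ for the pseudoinverse, $e_j$ for standard basis vectors, and TV for total variation distance. Floors act entrywise. A quantity is *negligible* if it is $d^{-\omega(1)}$.

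### 2.1 Finite-Precision Linear Regression

A task consists of two independent objects. The matrix $M\in\mathbb R^{d\times r}$ has i.i.d. $\mathcal N(0,K^2)$ entries. The regression vector is
$$w=\delta\lfloor\bar w/\delta\rfloor,\qquad \bar w\sim\mathcal N(0,I_d),\qquad\delta=2^{-p}.$$
The $n$ examples and the query input are drawn independently by
$$x_i=Mg_i+z_i,\qquad y_i=w^\top x_i+\sigma\xi_i .$$
Here $z_i\sim\mathcal N(0,I_d)$ and $\xi_i\sim\mathcal N(0,1)$. The first coordinate of $g_i\in\mathbb R^r$ is $1$, and the others are independent standard Gaussians.

Thus the first column of $M$ is the mean of the inputs, and the other columns are covariance spikes. For $r=1$ we write $M=\mu$, and $x_i\sim\mathcal N(\mu,I_d)$ as in Huang and Ge.

**Assumption 2.1 (Parameters).** Fix an integer $\alpha\ge2$ and rational constants $\epsilon\in(0,1/16]$, $\rho\ge0$ and $c\ge1000\alpha/\epsilon$. The dimension $d$ is sufficiently large, and
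$$p=\lceil c\log_2d\rceil,\quad 1\le r\le\epsilon d,\quad K=2^{\rho dp/r},\quad 1\le n\le d^\alpha,\quad d^{-\alpha}\le\sigma\le d^\alpha .$$

This assumption holds throughout. We put $\Gamma=d^{10\alpha}$, so that
$$\Gamma\le\delta^{-\epsilon/100},\qquad K^r=\delta^{-\rho d}.\tag{1}$$

**Loss.** A predictor $f$ has loss
$$L(f)=\mathbb E\,\ell(f-w^\top x_{\rm query}),\qquad\ell(u)=\min\{u^2,d^2\}.$$
The clipping level is far above the losses of order $d$ that concern us.

Let $X$ have rows $x_i^\top$. Ridge regression predicts $x_{\rm query}^\top(X^\top X+\sigma^2I)^{-1}X^\top y$. Our lower bounds use the benchmark
$$L_0=\max\Big\{L({\rm ridge}),\ \ d-r-n,\ \ \frac{d-r}{1+n/\sigma^2}\Big\}.$$

### 2.2 Models and Hardness Assumption

**Model architecture.** A linear attention head adds
$$\frac1n\sum_{i\ne{\rm query}}W^{PV}E_iE_i^\top W^{KQ}E_t$$
to each token $E_t$. A layer has at most two heads, followed by a ReLU network applied to each token.

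**Efficient predictors.** A predictor is *efficient* if it is a randomized Boolean circuit of size ${\rm poly}(d)$ that reads its inputs to ${\rm poly}(d)$ binary places. These polynomials are arbitrary. Ridge regression and the Transformers built below are efficient, up to exponentially small error.

**Assumption 2.2 (LWE).** Let $\chi$ be the distribution on $\mathbb Z$ with mass proportional to $e^{-\pi x^2/(16k)}$. Let $q$ be a prime with $k^2\le q\le{\rm poly}(k)$, and let $m\le{\rm poly}(k)$. Take uniform $F\in\mathbb Z_q^{m\times k}$ and $S\in\mathbb Z_q^k$, and take $\Theta\sim\chi^m$. Then circuits of polynomial size distinguish $(F,FS+\Theta\bmod q)$ from uniform with advantage $k^{-\omega(1)}$.

This is LWE with polynomial modulus. It follows from the worst-case hardness, for quantum circuits, of approximating lattice problems within polynomial factors (Regev, 2009). By a hybrid argument, $S$ and $\Theta$ may have polynomially many columns. The entries of $S$ may also be drawn from $\chi$ (Applebaum et al., 2009).

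We always take $k=\lceil\sqrt d\rceil$. A sample from $\chi$ exceeds $k$ in absolute value with negligible probability.

### 2.3 Descriptors Do Not Change the Posterior

A *descriptor* is any function of $M$ and independent randomness. The descriptor and the inputs are jointly independent of $(w,\xi)$, and the labels are determined by the inputs and $(w,\xi)$. So the posterior of $w$ given the prompt is the same with and without the descriptor. In particular, the optimal loss of unbounded predictors does not depend on the descriptor.

## 3 Warm Up: Describing a Mean

### 3.1 Main Results

**Theorem 3.1 (One example suffices).** *Let $r=1$ and $\rho\ge1+3\epsilon$.*

1. *There are an invertible encoding of $\mu$ into $d$ descriptor tokens and a Transformer with two attention layers that outputs exactly $w^\top x_{\rm query}$ with probability $1-e^{-\Omega(d)}$. This holds already for $n=1$. The ReLU network between the two layers has depth $O(d\log d)$.*
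2. *Under LWE, every efficient predictor $f$ that receives $\mu$ as its descriptor has $L(f)\ge L_0-d^{-\alpha}$.*

For $\sigma=1$, an efficient model that is told $\mu$ needs $(1-o(1))d$ examples to reach loss $o(d)$. For $\sigma=d^\alpha$, its loss is at least $d-2$ even with $d^\alpha$ examples. In both cases one example suffices when the same mean is described differently.

**Prototypes.** The useful description lists round vectors that are very close to small combinations of the columns of $M$.

**Definition 3.2.** A *prototype system* for $M$ consists of linearly independent vectors $\pi_1,\dots,\pi_d\in\delta^{-1}\mathbb Z^d$ and coefficients $u_1,\dots,u_d\in\mathbb R^r$ with
$$\|u_j\|\le1/\Gamma,\qquad\|\pi_j-Mu_j\|\le1/\Gamma .$$
We write $h_1,\dots,h_d$ for the dual basis, so that $\sum_jh_j\pi_j^\top=I_d$.

**Embedding matrix.** For $j\le r$, let $m_j^\top$ be row $j$ of $M^+$ and let $\tilde e_j=e_j\in\mathbb R^r$. For $j>r$, let both be zero. We use the prefix embedding
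$$E=\begin{pmatrix}u_1&\cdots&u_d&0&\cdots&0&0\\h_1&\cdots&h_d&0&\cdots&0&0\\m_1&\cdots&m_d&0&\cdots&0&0\\\tilde e_1&\cdots&\tilde e_d&0&\cdots&0&0\\0&\cdots&0&1&\cdots&1&0\\0&\cdots&0&x_1&\cdots&x_n&x_{\rm query}\\0&\cdots&0&y_1&\cdots&y_n&0\end{pmatrix},\tag{2}$$
with $r+1$ further zero rows as working space. The prediction is read from the label entry of the query.

We call the first $d$ columns the *prototype descriptor*. We fix a measurable choice of prototype system for each $M$, and set $u_j=h_j=0$ if none exists. The descriptor is then a function of $M$, and it determines $M$ through $M^+$.

### 3.2 Proof Sketch for Theorem 3.1

**Estimate, round and interpolate.** Since $w\in\delta\mathbb Z^d$, the label $\langle\pi_j,w\rangle$ of each prototype is an integer. For any estimate $\hat t$ of $t=M^\top w$,
$$|\langle u_j,\hat t\rangle-\langle\pi_j,w\rangle|\le\frac{\|\hat t-t\|+\|w\|}{\Gamma}.\tag{3}$$
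When $r=1$, taking $\hat t$ to be the average label makes the right side smaller than $1/4$.

The first attention layer computes these approximate labels, and the ReLU network rounds them. The model now holds $d$ noiseless examples that were never in the prompt. The second layer outputs
$$\sum_j\langle\pi_j,w\rangle\langle h_j,x_{\rm query}\rangle=w^\top x_{\rm query}.\tag{4}$$

**Efficient models cannot see the grid.** The number $\mu^\top w$ is a knapsack sum. Shifting $w$ by a small random grid vector barely changes its distribution. Under LWE, however, the effect of this shift on $\mu^\top w$ looks like continuous noise. An efficient predictor therefore performs as if $w$ were the untruncated Gaussian $\bar w$. For that prior, ridge regression is optimal.

## 4 A Sharp Threshold for General Input Distributions

In Theorem 3.1 one label carries all of $w$, which requires $K=\exp(\Theta(d\log d))$. The general theorem spreads this information over $r$ directions and shows that the product $r\log K$ is what matters.

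**Theorem 4.1 (Main theorem).** *Under Assumption 2.1, the following hold, where $C$ is an absolute constant.*

*(a) If $\rho\le1-2\epsilon$, then every predictor $f$, efficient or not and with any descriptor, has $L(f)\ge L_0-d^{-\alpha}$.*

*(b) If $\rho\ge1+3\epsilon$ and $n\ge C(r+\alpha\log d)$, then a Transformer with the prototype descriptor outputs exactly $w^\top x_{\rm query}$ with probability at least $1-d^{-\alpha-3}$. Hence its loss is at most $d^{-\alpha}$. It has width $O(d)$, at most $\lceil\log_2\log_2K\rceil+3$ attention layers, and total ReLU depth $O(\log K)$.*

*(c) Under LWE, for every fixed $\rho$, every efficient predictor $f$ that receives $M$ as its descriptor has $L(f)\ge L_0-d^{-\alpha}$.*

The constant $\epsilon$ is arbitrary, so the threshold is at $\rho=1$. Parts (a) and (b) are unconditional. By Section 2.3, part (b) also shows that the Bayes loss without a descriptor is at most $d^{-\alpha}$. Parts (b) and (c) thus exhibit a statistical–computational gap that the descriptor closes.

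**Polynomial scales.** Take $r=\lfloor\epsilon d\rfloor$ with $\epsilon$ small. Then $K$ is polynomial in $d$, and the Transformer succeeds with $O(\epsilon d)$ examples and $O(\log\log d)$ attention layers. On the same examples, efficient predictors given $M$ have loss at least $(1-O(\epsilon))d$.

**What cannot replace the descriptor.** A predictor that knows $M$ can draw polynomially many unlabeled inputs. It can also write any efficiently computable description of the task for itself. By part (c), neither helps. In particular, under LWE a prototype system is hard to compute from $M$ above the threshold.

**Short descriptors.** The vector $\pi_j$ is the point of $\delta^{-1}\mathbb Z^d$ nearest to $Mu_j$, and the $h_j$ follow by matrix inversion. So a general efficient predictor needs only $(M,u_1,\dots,u_d)$. This has twice as many entries as $M$. For $r=1$ it consists of two vectors in $\mathbb R^d$.

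## 5 Generating Descriptors and Learning to Use Them

A descriptor that is hard to compute from a task can still be easy to generate together with it.

**Theorem 5.1 (Efficient generation).** *Assume LWE and let $\rho\ge1+3\epsilon$. A polynomial-time algorithm samples a matrix $\tilde M$ together with a descriptor such that the following hold.*

1. *Efficient tests distinguish $\tilde M$ from the Gaussian matrix $M$ with advantage $O(d^2/\Gamma)$.*
2. *On tasks built from $\tilde M$, the Transformer of Theorem 4.1 has loss at most $d^{-\alpha}$ when $n\ge C(r+\alpha\log d)$. For $r=1$, any $n\ge1$ suffices.*
3. *On these tasks, every efficient predictor that receives $\tilde M$ as its descriptor has loss at least $L_0-d^{-\alpha}$.*

An argument like Karchmer's (2024) explains why a public-key assumption appears. One party samples the task inputs and keeps the descriptor. A second party draws $w$ and returns the labels. Both now know $w^\top x_{\rm query}$, while an eavesdropper faces the problem without the descriptor.

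**Training.** Let $r=1$ and let $\bar y$ be the average label. We fix the rounding network and the pattern of nonzero blocks in the two attention layers. The remaining parameters are scalars $\theta,\beta$ and a key-query block $W\in\mathbb R^{d\times d}$:
$$f_{\theta,\beta,W}=\beta\sum_j{\rm round}(\theta u_j\bar y)\,h_j^\top Wx_{\rm query}.$$
If the query is given the coefficient $u=1$, the first layer makes its own prediction $\theta\bar y$.

We train on $d^2$ independent prompts with targets $w^\top x_{\rm query}$, using the unclipped empirical squared loss. Stage one runs gradient flow on $\theta$ for the prediction $\theta\bar y$. Stage two freezes $\theta$ at its limit and runs gradient flow on $(\beta,W)$ for the prediction $f_{\theta,\beta,W}$, starting from $(1,0)$.

**Theorem 5.2 (Layerwise training).** *Let $r=1$ and $\rho\ge1+3\epsilon$. With probability at least $1-d^{-\alpha}$ over the training prompts, $\theta$ converges in stage one, $\beta W\to I_d$ in stage two, and the limiting predictor has loss $e^{-\Omega(d)}$.*

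## 6 Conclusions

Under LWE, a description of the inputs can give an in-context learner an advantage that no polynomial increase in model size replaces. This happens although the description has no Bayesian value. In finite-precision Gaussian regression, the advantage appears at a sharp threshold and depends on how the description is encoded.

The separation needs large variation between tasks. At the scale $K=1$ of Huang and Ge, Theorem 4.1(a) shows that ridge regression without a descriptor is already essentially optimal in our model. It remains open whether other natural priors give a separation at constant scale. It is also open whether end-to-end training of all parameters finds the rounding mechanism.

## A Omitted Proofs

### A.1 Standard Facts

We use the following published results.

- **Transference** (Banaszczyk, 1993). If all nonzero vectors of a rank-$d$ lattice have norm at least $R$, then its dual contains $d$ linearly independent vectors of norm at most $d/R$.
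- **Leftover hash lemma** (Dodis et al., 2008). Let $s$ be uniform on a set $\mathcal S$, and let $Z(s)$ take at most $V$ values. Let $h$ be an independent universal hash function with $H$ possible outputs. Then $(h,h(s),Z)$ is within TV distance $\sqrt{HV/|\mathcal S|}$ of $(h,{\rm uniform},Z)$.
- **Singular values** (Vershynin, 2012, Corollary 5.35). Since $r\le d/16$, the singular values of $M$ lie in $[\frac58K\sqrt d,\frac{11}8K\sqrt d]$ with probability $1-e^{-\Omega(d)}$.
- **Second moments** (Vershynin, 2012, Remark 5.40). Take $n\ge Cr$ i.i.d. vectors in $\mathbb R^r$ with sub-Gaussian norm $O(1)$. Their empirical second moment is within $1/4$ of its mean in operator norm, with probability $1-2e^{-\Omega(n)}$.

Call $M$ *regular* if its singular values lie in $[\frac12K\sqrt d,2K\sqrt d]$. Write $M^\top=(N_1,N_2)$ with $N_1\in\mathbb R^{r\times r}$, and put $d'=d-r$.

**Lemma A.1.**

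1. *Shifting $\mathcal N(0,\tau^2I)$ by $\Delta$ changes it by at most $\|\Delta\|/\tau$ in TV.*
2. *Let $Y\in\mathbb R^m$ be Gaussian with covariance $\Sigma\succeq\tau^2I$, and let $U$ be independent and uniform on $[0,1)^m$. Then ${\rm TV}(Y,\lfloor Y\rfloor+U)\le m/\tau$.*
3. *$\Pr(\|N_1^{-1}\|>\Gamma/K)\le d^2/\Gamma$.*

*Proof.* Part 1 follows from Pinsker's inequality.

For part 2, let $\varphi$ be the density of $Y$. Let $P_i$ average a function over the integer unit intervals in coordinate $i$. The density of $\lfloor Y\rfloor+U$ is $P_1\cdots P_m\varphi$. Each $P_i$ is an $L^1$ contraction, and
$$\|\varphi-P_i\varphi\|_1\le\|\partial_i\varphi\|_1\le\sqrt{(\Sigma^{-1})_{ii}}\le1/\tau .$$
Telescoping gives the claim.

For part 3, the norm of a row of $N_1^{-1}$ is the reciprocal of the distance from one column of $N_1$ to the span of the others. This distance is distributed as $|\mathcal N(0,K^2)|$. So the row norm exceeds $\Gamma/(K\sqrt r)$ with probability at most $\sqrt r/\Gamma$. Take a union bound over the rows. ∎

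We describe the reductions and the sampler in exact arithmetic. Up to TV errors that we charge below, each number that is floored or truncated has an independent Gaussian summand with standard deviation at least $2^{-{\rm poly}(d)}$. It is therefore at distance at least $2^{-{\rm poly}(d)}$ from every jump, except with exponentially small probability. So polynomially many bits of working precision suffice.

### A.2 Proof of Theorem 4.1(b) and Theorem 3.1(1)

Both statements follow from the next two lemmas, since $M$ is regular with probability $1-e^{-\Omega(d)}$.

**Lemma A.2.** *If $\rho\ge1+3\epsilon$, then $M$ has a prototype system with probability at least $1-2^{-d}$.*

*Proof.* Consider the rank-$d$ lattice $\Lambda=\{(M^\top v,v):v\in\delta\mathbb Z^d\}$, and put $R=d\Gamma$. At most $(3R/\delta)^d$ vectors $v\in\delta\mathbb Z^d$ satisfy $0<\|v\|\le R$. For each of them, the coordinates of $M^\top v$ are independent Gaussians with standard deviation at least $K\delta$. By (1), the probability that $\Lambda$ has a nonzero vector of norm at most $R$ is at most
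$$\Big(\frac{3R}\delta\Big)^d\Big(\frac R{K\delta}\Big)^r\le\big(9R^2\delta^{\rho-1-\epsilon}\big)^d\le2^{-d}.$$

Otherwise, transference gives independent dual vectors $(u_j,\zeta_j)\in{\rm span}(\Lambda)$, for $j=1,\dots,d$, of norm at most $1/\Gamma$. Put $\pi_j=Mu_j+\zeta_j$. For all $v\in\delta\mathbb Z^d$,
$$\langle\pi_j,v\rangle=\langle(u_j,\zeta_j),(M^\top v,v)\rangle\in\mathbb Z,$$
so $\pi_j\in\delta^{-1}\mathbb Z^d$.

The map $(u,\zeta)\mapsto Mu+\zeta$ is the adjoint of $v\mapsto(M^\top v,v)$. It is therefore injective on ${\rm span}(\Lambda)$, and the $\pi_j$ are independent. ∎

**Lemma A.3.** *Let $\rho\ge1+3\epsilon$. There is a Transformer of the size stated in Theorem 4.1(b) with the following property. For every regular $M$, every prototype system and $n\ge Cr$, it outputs $w^\top x_{\rm query}$ with probability $1-e^{-\Omega(d)}-2e^{-\Omega(n)}$. If $r=1$, two attention layers suffice, and the probability is $1-e^{-\Omega(d)}$ for all $n\ge1$.*

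*Proof.* Call the row blocks of (2) *slots*. Name the working slots $\phi\in\mathbb R^r$ and $\lambda\in\mathbb R$. A head can use any slots of matching sizes as its key, query and value, and can add any fixed multiple of its result to a chosen slot.

With probability $1-e^{-\Omega(d)}$ we have $\|w\|\le3\sqrt d$. Then $t=M^\top w$ satisfies $\|t\|\le6Kd$. We will also meet centered Gaussian variables $\nu_1,\dots,\nu_n$ with variance at most $9d+\sigma^2$. They satisfy $\max_i|\nu_i|\le4d^{2\alpha}$ with probability $1-e^{-\Omega(d)}$.

**Step 1: approximate labels when $r=1$.** Use the row of ones as key, $u$ as query and $y$ as value. Descriptor token $j$ receives $\lambda_j=u_j\hat t$ with $\hat t=\bar y$. Here $\hat t-t$ is the average of $\nu_i=w^\top z_i+\sigma\xi_i$, so $|\hat t-t|\le4d^{2\alpha}$.

**Step 1′: approximate labels when $r>1$.** A head with key $m$, query $x$ and value $\tilde e$ writes
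$$\hat g_i=M^+x_i=g_i+M^+z_i$$
into slot $\phi$ of example $i$. This slot stays zero on descriptor tokens. We have
$$y_i=\langle\hat g_i,t\rangle+\nu_i,\qquad\nu_i=w^\top(I-MM^+)z_i+\sigma\xi_i .$$
The $\hat g_i$ are sub-Gaussian with second moment $I+(M^\top M)^{-1}$, which is within $4/d$ of $I$. Hence $\Sigma_0=\frac1n\sum_i\hat g_i\hat g_i^\top$ satisfies $\|\Sigma_0-I\|\le1/2$ with probability $1-2e^{-\Omega(n)}$.

Next apply $J=\lceil\log_2\log_2K\rceil$ whitening layers. Let $\Sigma_l$ be the empirical second moment of slot $\phi$ over the examples after $l$ such layers. Each layer has two heads with key and value $\phi$. One has query $\phi$ and the other has query $u$. Together with a tokenwise rescaling, they multiply both slots by $(3I-\Sigma_l)/2$.

An eigenvalue $s$ of $\Sigma_l$ becomes $s'=s(3-s)^2/4$. For $|1-s|\le1/2$,
$$0\le1-s'=(1-s)^2(4-s)/4\le(1-s)^2 .$$
So $\|\Sigma_J-I\|\le2^{-2^J}\le1/K$. The product $P$ of the multipliers is a polynomial in $\Sigma_0$. Therefore $P^2\Sigma_0=\Sigma_J$ and $\|P^2\|\le3$.

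A head with key $\phi$, query $u$ and value $y$ now writes $\lambda_j=\langle u_j,\hat t\rangle$, where
$$\hat t=\frac{P^2}n\sum_iy_i\hat g_i=\Sigma_Jt+\frac{P^2}n\sum_i\nu_i\hat g_i .$$
Consequently
$$\|\hat t-t\|\le6d+3\|\Sigma_0\|^{1/2}\max_i|\nu_i|=O(d^{2\alpha}).$$

**Step 2: rounding.** By (3), $\lambda_j$ is within $1/4$ of the integer $\langle\pi_j,w\rangle$. This integer has absolute value at most $(\|M\|+1)\|w\|/\Gamma\le K$.

Put $b=\lceil\log_2K\rceil+1$ and add $2^b$ to $\lambda_j$. The nearest integer now lies in $[0,2^{b+1})$. Let ${\rm ramp}(x)={\rm ReLU}(x)-{\rm ReLU}(x-1)$. For $l=b,\dots,0$, compute
$${\rm ramp}\big(2(\lambda_j-2^l+3/4)\big),$$
which is exactly bit $l$ of the nearest integer, and subtract $2^l$ times this bit from $\lambda_j$. Accumulate the subtracted amounts and remove $2^b$. The result is exactly $\langle\pi_j,w\rangle$. This uses $O(\log K)$ ReLU layers and constant extra width.

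**Step 3: interpolation.** A head with key $h$, query $x$ and value $\lambda$ writes (4) into the label entry of the query. ∎

### A.3 Proof of Theorem 4.1(a), (c) and Theorem 3.1(2)

Put $B=\lfloor1/(\delta\Gamma^8)\rfloor$. By (1), $B\ge\delta^{-(1-\epsilon/10)}\ge3d^3$. For a modulus $Q$, let $A$ be uniform on $\{0,\dots,Q-1\}^{r\times d'}$ and let $s$ be uniform on $\{0,\dots,B-1\}^{d'}$.

**Lemma A.4 (Knapsacks look uniform).**

1. *If $\rho\le1-2\epsilon$, there is $Q\ge K$ for which $(A,As\bmod Q)$ has negligible TV distance from uniform.*
2. *Under LWE, for every fixed $\rho$, there is $Q\ge K$ with ${\rm poly}(d)$ bits for which efficient tests distinguish $(A,As\bmod Q)$ from uniform with negligible advantage.*

*Proof.* For part 1, take a prime $Q$ between $\max\{K,B\}$ and twice that number. Then $s\mapsto As\bmod Q$ is a universal hash function. By (1),
$$Q^r\le2^d\delta^{-(1-2\epsilon)d},\qquad B^{d'}\ge\delta^{-(1-1.1\epsilon)d}.$$
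The ratio of these is at most $2^{-d}$, so the leftover hash lemma applies.

For part 2, let $q$ be the least prime above $\delta^{-(32\rho+1)}$. It is polynomial in $d$ and exceeds $B$. Let $T=\lfloor d/(16r)\rfloor\ge d/(32r)$ and $Q=q^T$. Then $Q\ge K$.

**Step 1: digits.** Write row $i$ of $A$ as $\sum_{t<T}q^tD_{i,t}$, with digit vectors $D_{i,t}\in\{0,\dots,q-1\}^{d'}$. There are $m=rT\le d/16$ digit vectors, and they are independent and uniform. Digit $t$ of $(As)_i$ is
$$\langle D_{i,t},s\rangle+\Big\lfloor\sum_{t'<t}q^{t'-t}\langle D_{i,t'},s\rangle\Big\rfloor\pmod q,\tag{5}$$
where the inner products are over the integers.

Order the pairs $(i,t)$ lexicographically. Call the digit vectors $D_1,\dots,D_m$ and the output digits $b_1,\dots,b_m$. Let the hybrid $H_j$ consist of all the digit vectors, the true digits $b_1,\dots,b_j$, and $m-j$ independent uniform digits. It suffices to show that $H_j$ and $H_{j-1}$ are indistinguishable.

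**Step 2: make the earlier rows lossy.** Both hybrids can be sampled efficiently from the matrix $D_{<j}$ of the first $j-1$ digit vectors. By LWE, we may replace this matrix in both by $FS+\Theta\bmod q$. Here $F\in\mathbb Z_q^{(j-1)\times k}$ and $S\in\mathbb Z_q^{k\times d'}$ are uniform, and $\Theta$ has entries from $\chi$.

Fix $F,S,\Theta$ with all entries of $\Theta$ at most $k$ in absolute value. The integer vector $Z=D_{<j}s$ is determined by $Ss\bmod q$, by $\Theta s$ and by $\lfloor Z/q\rfloor$. So the number of its possible values is at most
$$q^k(3kdB)^m(dB)^m\le q^kB^{3d/16}.$$

**Step 3: extract one digit.** Since $q>B$ is prime, $s\mapsto\langle D_j,s\rangle\bmod q$ is a universal hash function. For large $d$ we have $q^{k+1}\le B^{d/16}$, and $d'\ge15d/16$. By the leftover hash lemma, $\langle D_j,s\rangle\bmod q$ is within $2^{-d}$ of uniform, jointly with $D_j$ and $Z$.

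The digits $b_1,\dots,b_{j-1}$ and the carry in (5) are functions of $Z$. So the two modified hybrids are within $2^{-d}$ in TV. ∎

The next lemma replaces the truncated vector $w$ by the Gaussian vector $\bar w$.

**Lemma A.5 (The grid is invisible).** *Let $\Phi(M,t,v)\in[0,1]$ be measurable and $\Gamma$-Lipschitz in $(t,v)\in\mathbb R^{r+d}$. Suppose that $\rho\le1-2\epsilon$, or that LWE holds and $\Phi$ is the acceptance probability of an efficient test. Then*
$$\big|\mathbb E\,\Phi(M,M^\top w,w)-\mathbb E\,\Phi(M,M^\top\bar w,\bar w)\big|=O(d^2/\Gamma).$$

*Proof.* Take $Q$ from Lemma A.4. We build a test for pairs $(A,b)$ with $b\in\{0,\dots,Q-1\}^r$. The test samples $M$, $w$ and a uniform $U\in[0,1)^{r\times d'}$, and sets
$$Y=\Gamma^2N_1^{-1}N_2,\qquad\tilde Y=\lfloor Y\rfloor+\frac{A+U}Q,\qquad\tilde M^\top=\big(N_1,\ N_1\tilde Y/\Gamma^2\big).$$
It accepts with probability
$$\Phi\big(\tilde M,\ \tilde M^\top w+\delta N_1b/Q,\ w\big).\tag{6}$$

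**Step 1: the matrix has almost the right law.** The matrix $(A+U)/Q$ is uniform on $[0,1)^{r\times d'}$ and independent of $M$. Condition on $N_1$ with $\|N_1\|\le2K\sqrt d$. The columns of $Y$ are then independent Gaussians with covariance $\Gamma^4K^2(N_1^\top N_1)^{-1}\succeq\Gamma^2I$. Lemma A.1(2) gives ${\rm TV}(\tilde M,M)=O(d^2/\Gamma)$.

Let $\mathcal G$ be the event that $M$ is regular and $\|N_1^{-1}\|\le\Gamma/K$. It fails with probability $O(d^2/\Gamma)$. On $\mathcal G$ we have $\|N_1^{-1}N_2\|\le\Gamma^2$, and so $\|Y\|\le\Gamma^4$.

**Step 2: the case $b=As\bmod Q$.** The vector $\kappa=(\lfloor Y\rfloor+A/Q)s-b/Q$ has integer entries. With $a=(-\kappa,\Gamma^2s)\in\mathbb Z^d$ we get
$$N_1b/Q=\tilde M^\top a-N_1Us/Q .$$
On $\mathcal G$ we have $\|a\|\le\Gamma^5B$, so $\|\delta a\|\le\Gamma^{-3}$. Since $Q\ge K$, we also have
$$\|\delta N_1Us/Q\|\le2d^2\delta B\le\Gamma^{-3}.$$
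By the Lipschitz property, (6) is within $2\Gamma^{-2}$ of
$$\Phi\big(\tilde M,\ \tilde M^\top(w+\delta a),\ w+\delta a\big).$$

The vector $\bar w$ is independent of $(M,\tilde M,a)$, and $w+\delta a$ is the truncation of $\bar w+\delta a$. By Lemma A.1(1), replacing $w+\delta a$ by $w$ costs at most $\Gamma^{-3}$. Then Step 1 lets us replace $\tilde M$ by $M$. So the test accepts with probability $\mathbb E\,\Phi(M,M^\top w,w)\pm O(d^2/\Gamma)$.

**Step 3: the case of uniform $b$.** Write $b=\lfloor Qu\rfloor$ with $u$ independent and uniform on $[0,1)^r$. Split vectors in $\mathbb R^d$ into their first $r$ and last $d'$ coordinates, and put $w'=(w_1+\delta u,w_2)$.

On $\mathcal G$, the last two arguments of (6) are within $3d\delta$ of $(\tilde M^\top w',w')$. The vector $w'$ is independent of $\tilde M$, so we may replace $\tilde M$ by $M$. By Lemma A.1(2), we may then replace $w_1+\delta u$ by $\bar w_1$ at cost $r\delta$. We reach
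$$\mathbb E\,\Phi\big(M,\ N_1\bar w_1+N_2w_2,\ (\bar w_1,w_2)\big).$$

Let $\Delta=N_1^{-1}N_2(\bar w_2-w_2)$. On $\mathcal G$ its norm is at most $\Gamma^2\delta\sqrt d$. The vector $\bar w_1$ is independent of $(M,\bar w_2)$, so we may replace it by $\bar w_1+\Delta$ at cost $\|\Delta\|$. The second argument then equals $M^\top\bar w$ exactly, and the third is within $\|\Delta\|+\delta\sqrt d$ of $\bar w$.

By (1), all these errors together are $O(d^2/\Gamma)$. So the test accepts with probability $\mathbb E\,\Phi(M,M^\top\bar w,\bar w)\pm O(d^2/\Gamma)$.

The test is efficient when $\Phi$ is. By Lemma A.4, its acceptance probabilities in Steps 2 and 3 differ negligibly. ∎

*Proof of Theorem 4.1(a) and (c).* In part (a), an unbounded predictor that knows $M$ can generate any descriptor itself. So in both parts we may assume that $f$ receives $M$. Define
$$\Phi_f(M,t,v)=d^{-2}\,\mathbb E\,\ell\big(f-\langle g_{\rm query},t\rangle-\langle z_{\rm query},v\rangle\big),$$
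where $f$ is run on the inputs $x_i=Mg_i+z_i$ and the labels $y_i=\langle g_i,t\rangle+\langle z_i,v\rangle+\sigma\xi_i$. Then $L(f)=d^2\,\mathbb E\,\Phi_f(M,M^\top w,w)$. If $f$ is efficient, $\Phi_f$ is the acceptance probability of an efficient test.

The vectors $(g_i,z_i)$ have identity second moment. Moving $(t,v)$ by $\Delta$ therefore changes the law of the labels by at most $\sqrt n\|\Delta\|/\sigma$ in TV, on average over the inputs. It moves the target by at most $\|\Delta\|$ on average. Hence $\Phi_f$ has Lipschitz constant at most $\sqrt n/\sigma+1\le\Gamma$. This needs no continuity of $f$.

Let $\bar L$ denote the loss when $\bar w$ replaces $w$. Lemma A.5 gives
$$|L(f)-\bar L(f)|=O(d^4/\Gamma),\tag{7}$$
and the same holds for ridge regression. It remains to compare $\bar L(f)$ with the three terms of $L_0$.

Under the prior of $\bar w$, the posterior of the target is Gaussian and centered at the ridge prediction. The function $\ell$ is even and nondecreasing on $[0,\infty)$, so this center is the optimal prediction. Thus $\bar L(f)\ge\bar L({\rm ridge})$.

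Now also reveal $M^\top\bar w$ and all $g_i,z_i$, including those of the query. This can only lower the optimal loss. Let $\tilde z_i\in\mathbb R^{d'}$ be the component of $z_i$ orthogonal to the columns of $M$. The posterior of the target is Gaussian with variance
$$V=\tilde z_{\rm query}^\top H^{-1}\tilde z_{\rm query},\qquad H=I_{d'}+\sigma^{-2}\sum_{i=1}^n\tilde z_i\tilde z_i^\top .$$
Since $V\le\|z_{\rm query}\|^2$, clipping at $d^2$ lowers the optimal loss by only $e^{-\Omega(d)}$. Hence
$$\bar L(f)\ge\mathbb E\,{\rm tr}\,H^{-1}-e^{-\Omega(d)}.$$
At least $d'-n$ eigenvalues of $H$ equal $1$, so ${\rm tr}\,H^{-1}\ge d'-n$. Jensen's inequality gives $\mathbb E\,{\rm tr}\,H^{-1}\ge d'/(1+n/\sigma^2)$.

Combining these bounds with (7),
$$L(f)\ge L_0-O(d^4/\Gamma)\ge L_0-d^{-\alpha}.\tag{8}$$
Theorem 3.1(2) is the case $r=1$. ∎

### A.4 Proof of Theorem 5.1

**Step 1: the sampler.** Take a prime $q\in[\Gamma^3/\delta,2\Gamma^3/\delta]$, and put
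$$T=\lceil(d+k)/r\rceil,\qquad Q=q^T,\qquad\eta=\Gamma^2Q/\delta .$$
By (1), for large $d$,
$$(\Gamma\eta)^r\le(2\Gamma^3/\delta)^{d+k+2r}\le\delta^{-(1+3\epsilon)d}\le K^r .$$
So $\eta\le K/\Gamma$.

Sample a uniform $F\in\mathbb Z_q^{d\times k}$, and sample $S\sim\chi^{k\times d}$ and $\Theta\sim\chi^{d\times d}$. Form the $d\times rT$ digit matrix
$$D=\big(FS+\Theta+\Gamma I_d,\ \ F,\ \ \text{uniform columns}\big)\bmod q .$$
Index its columns also by pairs $(i,t)$ with $1\le i\le r$ and $1\le t\le T$. Sample the Gaussian matrix $M$ and a uniform $U\in[0,1)^{d\times r}$. Define the columns of $V$, and then $\tilde M$, by
$$V_i=\sum_{t=1}^Tq^{-t}D_{i,t}+U_i/Q,\qquad\tilde M=\eta\big(\lfloor M/\eta\rfloor+V\big).$$

By LWE, $D$ is indistinguishable from uniform. For uniform $D$, the matrix $V$ is uniform on $[0,1)^{d\times r}$, and Lemma A.1(2) gives ${\rm TV}(\tilde M,M)\le d^2/\Gamma$. This proves part 1.

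The loss of an efficient predictor, divided by $d^2$, is the acceptance probability of an efficient test on the matrix. So it changes by $O(d^4/\Gamma)$ when $\tilde M$ replaces $M$. Part 3 now follows from the first inequality in (8).

**Step 2: the prototypes.** For a column index $l=(i,t)$, let $f_l=q^{t-1}e_i/(\delta\eta)\in\mathbb R^r$. Then $\|f_l\|\le\Gamma^{-2}$, and
$$\delta\tilde Mf_l\in\mathbb Z^d+(D_l+\omega_l)/q ,$$
where $\omega_l\in[0,1)^d$ depends only on $D$ and $U$.

Assume that all entries of $S$ and $\Theta$ are at most $k$ in absolute value. For $j\le d$ put
$$u_j=f_j-\sum_{l=1}^kS_{lj}f_{d+l},\qquad\zeta_j=\frac1{q\delta}\Big(\Gamma e_j+\Theta_j+\omega_j-\sum_{l=1}^kS_{lj}\,\omega_{d+l}\Big).$$
We have $D_j-\sum_lS_{lj}D_{d+l}\equiv\Gamma e_j+\Theta_j\pmod q$. Hence $\pi_j=\tilde Mu_j-\zeta_j$ lies in $\delta^{-1}\mathbb Z^d$.

Also $\|u_j\|\le(1+k^2)\Gamma^{-2}\le1/\Gamma$. The entries of $q\delta\zeta_j-\Gamma e_j$ are at most $3k^2$ in absolute value. So $\|\zeta_j\|\le2\Gamma^{-2}\le1/\Gamma$, and the matrix $(\zeta_1,\dots,\zeta_d)$ is strictly diagonally dominant and therefore invertible.

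**Step 3: independence.** Condition on everything except $M$. This fixes all $u_j$ and $\zeta_j$. The determinant of $(\pi_1,\dots,\pi_d)$ is then a polynomial of degree at most $d$ in the entries of $\tilde M$. It is not the zero polynomial, because it is nonzero at $\tilde M=0$.

The entries of $\tilde M$ are conditionally independent, and each takes any given value with probability at most $\eta/K\le1/\Gamma$. By the Schwartz–Zippel argument, the determinant vanishes with probability at most $d/\Gamma$.

Finally, $\|\tilde M-M\|\le d\eta\le dK/\Gamma$, so $\tilde M$ is regular with probability $1-e^{-\Omega(d)}$. The sampler thus finds a regular matrix and a prototype system with probability $1-O(d/\Gamma)$. It outputs the descriptor in (2), and Lemma A.3 proves part 2. ∎

### A.5 Proof of Theorem 5.2

Index the training prompts by $\tau$. Write $x_\tau$ for the query, $y^*_\tau=w_\tau^\top x_\tau$ for the target, and $t_\tau=\mu_\tau^\top w_\tau$. Let $\bar y,y^*,t\in\mathbb R^{d^2}$ collect these numbers over the prompts.

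With probability $1-e^{-\Omega(d)}$, every prompt has a prototype system and satisfies the bounds in the proof of Lemma A.3. With the same probability, every entry of $\bar y-t$ and $y^*-t$ is $O(d^{2\alpha})$, and every $\|w_\tau\|$ is at least $\sqrt d/2$. Given the $w_\tau$, the $t_\tau$ are independent $\mathcal N(0,K^2\|w_\tau\|^2)$ variables. So we also have $\|t\|\ge Kd$ with probability $1-e^{-\Omega(d)}$.

**Stage one.** The objective is a strictly convex quadratic, so $\theta$ converges to $\theta_*=\langle\bar y,y^*\rangle/\|\bar y\|^2$. Therefore
$$|\theta_*-1|\le\|y^*-\bar y\|/\|\bar y\|=O(d^{2\alpha}/K).$$
Consider any training or test prompt that has a prototype system and satisfies the bounds in the proof of Lemma A.3. On it, $\theta_*$ times the average label is within $O(d^{2\alpha+1})$ of $\mu^\top w$. By (3) the rounding is still exact, so
$$f_{\theta_*,\beta,W}=\beta\,w^\top Wx_{\rm query}.\tag{9}$$

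**Stage two.** By (9), the training objective is a constant multiple of $G(\beta W)$, where
$$G(V)=\tfrac12\sum_\tau\langle V-I,\ w_\tau x_\tau^\top\rangle^2 .$$
Rescaling time, we take the constant to be $1$.

For a fixed matrix $H\ne0$, we have $H^\top w\ne0$ with probability at least $1-\delta$. In that case $w^\top Hx_{\rm query}\ne0$ almost surely. So each new matrix $w_\tau x_\tau^\top$ avoids a given proper subspace with probability at least $1-\delta$. The $d^2$ matrices therefore span $\mathbb R^{d\times d}$ with probability at least $1-d^2\delta$. On this event $G$ is $\gamma$-strongly convex for some $\gamma>0$, with minimum $G(I)=0$.

As in Zhang et al. (2024) and Huang and Ge (2025), the flow conserves $\beta^2-\|W\|_F^2$, since both terms have derivative $-2\langle\nabla G,\beta W\rangle$. Thus $\beta^2\ge1$ at all times, and
$$\frac{d}{dt}G(\beta W)\le-\beta^2\|\nabla G(\beta W)\|_F^2\le-2\gamma\,G(\beta W).$$
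The product $\beta W$ stays bounded. By the conservation law, so do $\beta$ and $W$, and the flow exists for all time. Hence $\beta W\to I$.

By (9), the limiting predictor is exact on a fresh prompt with probability $1-e^{-\Omega(d)}$. So its loss is $e^{-\Omega(d)}$. The total failure probability over the training prompts is $d^2\delta+e^{-\Omega(d)}\le d^{-\alpha}$. ∎
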